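# What Over-optimizing Cannot Buy: Minimax Uncertainty Quantification for Contextual Decision-making under a Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how short a confidence interval for the optimal conditional cost of a convex contextual stochastic program can be, given $n$ observations and $\Gamma$ cost evaluations, when the guarantee must hold in every decision dimension. The answer is $\omega+\Delta$, up to constants that depend only on the confidence level. It holds for every closed, convex, symmetric model of dependence on the covariates, every covariate distribution, and every condition number. Here $\omega$ is the classical error of evaluating a known decision. The new quantity $\Delta$ is the largest optimality gap, in a problem with one decision variable, at a point whose first-order condition the data cannot reject. It is also the minimax optimality gap. One pass of weighted stochastic approximation attains both bounds, and unlimited processing of the same observations cannot improve them. For $s$-smooth dependence on $p$ covariates we compute $\Delta$ explicitly. The condition number $\kappa$ proves to be a statistical parameter, which can multiply the required sample size by $\kappa^{p/4}$. For strongly convex nonsmooth costs, normal inference is possible at every polynomial rate slower than the regression rate if and only if $(s-2)(p-4)\le 8$.

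## 1. Introduction

In contextual stochastic optimization (CSO), a decision-maker observes covariates $x_0$ and then minimizes an expected cost conditional on them. The conditional distribution must be learned from historical data. A recommended decision is far more useful when it comes with a confidence interval for the best achievable cost $f^*(x_0)$.

Wang and Zhang (2025) asked how to build such intervals when computation is limited. They study weighted sample average approximation (wSAA) with Nadaraya–Watson weights, and divide a budget between observations and solver iterations. In their analysis, strong convexity and smoothness of the cost determine how many iterations are needed. Running additional iterations, which they call over-optimizing, makes the optimization error negligible and secures a normal limit.

Those results concern one family of estimators on a fixed problem. They leave open how short an interval *any* method can produce, and whether enough computation always makes inference on the optimal cost as easy as evaluating a known decision. We answer both questions for convex costs. As is customary in stochastic convex optimization, we seek guarantees that do not deteriorate with the number of decision variables.

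### 1.1. Main Contributions

First, we characterize the minimax interval length and the minimax optimality gap (Theorem 1). The characterization is nonasymptotic and loses no logarithmic factors. It applies equally to parametric, additive and smoothness models, and to contexts inside or outside the support of the data. It reduces the general problem to a deterministic extremal problem with one decision variable.

Second, we solve this extremal problem for Hölder models, with the dependence on strong convexity and gradient smoothness made explicit (Theorem 2). The parameters that slow down a solver also raise the amount of data that every method needs.

Third, we locate the limit of over-optimizing (Theorem 3). With strongly convex nonsmooth costs and at most four covariates, not knowing the optimal decision costs nothing in rate. With five or more covariates and enough smoothness, it costs a power of $n$, whatever the budget.

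### 1.2. Related Works

Weighting methods for CSO were developed by Ban and Rudin (2019), Bertsimas and Kallus (2020) and Bertsimas and Koduri (2022). Wang, Hanasusanto and Ho (2024) give finite-sample bounds for kernel weights. Kernel-weighted stochastic approximation goes back at least to Nazin, Polyak and Tsybakov (1989), and Cao, Hu and Hu (2025) apply it to CSO with higher-order kernels.

The closest lower bound is that of Hong, Huang and Li (2026). They show that nonnegative covariate-based weights cannot exploit high-order smoothness, measuring regret averaged over contexts. Our bounds concern a given context, cover all procedures, and include inference on the optimal cost.

For linear functionals, minimax rates are given by a modulus of continuity (Donoho and Liu 1991, Donoho 1994). Our $\omega$ is a budgeted version of that modulus, and our duality lemma is the standard argument of that theory. Zhu et al. (2016) introduced a different, local modulus for optimization without covariates. Also without covariates, Nemirovski et al. (2009) and Guigues, Juditsky and Nemirovski (2017) give guarantees for decisions and optimal values.

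Our lower bound borrows random subsets of a large family of directions from Shalev-Shwartz et al. (2009) and Feldman (2016). Feldman also uses codes and disjointly supported smooth perturbations. Those constructions defeat empirical minimization on problems that other methods solve. To defeat every method, we combine them with the secret-sharing idea of Shamir (1979).

### 1.3. Notation and Organization

We write $\|\cdot\|$ for the Euclidean norm and $a_+=\max(a,0)$. For functions of the covariates, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ refer to the covariate distribution. The constant $C$ may change between occurrences. It is universal, except in Section 4 and its proofs.

Section 2 formulates the problem and Section 3 states the characterization. Section 4 treats Hölder models and normality, Section 5 treats nonnegative weights, and Section 6 concludes. All proofs are in the Supplemental Material.

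## 2. Problem Formulation

Let $\mathcal Z$ be the closed unit ball of $\mathbb R^{d_z}$. The problem is
$$
f^*(x_0)=\min_{z\in\mathcal Z}f(z,x_0),\qquad f(z,x)=\mathbb E[F(z;Y)\mid X=x].
$$
We write $z^*$ for a minimizer and $\operatorname{gap}(z)=f(z,x_0)-f^*(x_0)$. The data are $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, where $X$ has distribution $\mu$ on a measurable space $\mathcal X$. The conditional law of $Y$ is specified at every $x\in\mathcal X$ and is unknown.

### 2.1. Basic Assumptions

Fix $\lambda\in[0,1/100]$ and $L\in[1,\infty]$. We call a function $L$-smooth if its gradient is $L$-Lipschitz. The value $L=\infty$ imposes no differentiability.

**Assumption 1 (Cost).** For every $y$, the function $F(\cdot;y)$ is defined on $2\mathcal Z$. There it is bounded by one in absolute value, $1$-Lipschitz, $\lambda$-strongly convex and $L$-smooth.

**Assumption 2 (Model).** We have $f(z,\cdot)\in\mathcal H$ for all $z\in2\mathcal Z$. Here $\mathcal H$ is a convex, symmetric set of measurable functions $\mathcal X\to[-1,1]$ that contains the constant $1$ and is closed under uniform limits.

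A problem satisfying both assumptions is *admissible*. Its dimension $d_z$ is arbitrary, and its minimizer need not be unique. As in Wang and Zhang (2025), the model restricts the expected cost of each decision rather than the conditional density.

### 2.2. Budget-constrained Procedures

A procedure knows $\mathcal H,\mu,x_0,\lambda$ and $L$. It sees all the covariates and may randomize. We consider two ways to spend a budget $\Gamma$.

- A *first-order procedure* makes at most $\Gamma$ adaptive calls. Each returns $F(z;Y_i)$ and a subgradient at a chosen pair $(i,z)$. Thus $m$ gradient iterations on the full sample cost $nm$.
- An *unrestricted procedure* knows $F$, reads at most $\Gamma$ adaptively chosen outcomes $Y_i$ in full, and computes for free. When $\Gamma\ge n$, every estimator is of this kind.

Our upper bounds use first-order procedures. Our lower bounds hold for unrestricted ones, and hence for both.

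## 3. Statistical–Computational Tradeoffs

### 3.1. Two Moduli

The signals that are too weak to be detected reliably form the set
$$
\mathcal B=\Big\{\chi\in L^2(\mu):\ n\,\mathbb E\big(|\chi(X)|-\Gamma^{-1/2}\big)_+^2\le1\Big\}.
$$
It is the sum of the $L^2$ ball of radius $n^{-1/2}$ and the $L^\infty$ ball of radius $\Gamma^{-1/2}$. Its support function is therefore
$$
\sigma(w)=n^{-1/2}\|w\|_2+\Gamma^{-1/2}\|w\|_1 .
$$
The difficulty of evaluating a known decision is measured by
$$
\omega=\sup\{g(x_0):g\in\mathcal H\cap\mathcal B\}.
$$

**Definition 1 (Stationarity modulus).** A *profile* is a function $\phi:[-1,1]\times\mathcal X\to\mathbb R$ such that every $\phi(t,\cdot)$ lies in $\mathcal H$ and every $\phi(\cdot,x)$ is convex, $1$-Lipschitz and $L$-smooth. Let $\phi'$ denote its right derivative in $t$. The profile is *stationary* if $\phi'(0,\cdot)\in\mathcal B$. Define
$$
D(R)=\sup_{\phi\text{ stationary}}\big[\phi(0,x_0)-\phi(R,x_0)\big],\qquad
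\Delta=\sup_{0<R\le1}\Big[D(R)-\frac\lambda2R^2\Big].
$$

Thus $\Delta$ measures how suboptimal $t=0$ can be for $\phi(t,x_0)+\lambda t^2/2$ when the slope at $t=0$ is statistically indistinguishable from zero.

### 3.2. The Minimax Characterization

**Theorem 1.** *There is a universal constant $C$ such that the following hold for all $\mathcal H,\mu,x_0,\lambda,L$ and all integers $n,\Gamma\ge2$.*

*(i) There is a first-order procedure, using each observation at most once, whose outputs satisfy*
$$
\mathbb E\operatorname{gap}(\hat z)\le C\Delta,\qquad \mathbb E|\hat f-f^*(x_0)|\le C(\omega+\Delta)
$$
*on every admissible problem. In particular, $\hat f\pm C(\omega+\Delta)/\alpha$ has coverage at least $1-\alpha$.*

*(ii) For each statement below there is a cost function such that every unrestricted procedure satisfies the statement under some admissible conditional law.*

- *(a) $\mathbb E\operatorname{gap}(\hat z)\ge\Delta/C$.*
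- *(b) $|\hat f-f^*(x_0)|\ge(\omega+\Delta)/C$ with probability at least $0.4$.*
- *(c) If the procedure's interval has coverage at least $3/4$ under all admissible laws, then its expected length is at least $(\omega+\Delta)/C$.*

*If $L<\infty$, these cost functions have $d_z\le(nL)^C$.*

For part (i), we restrict $f$ to the line from the current decision to $z^*$, which gives a profile. Duality then supplies a single weight function whose weighted gradient points toward $z^*$ until the gap is of order $\Delta$. The weights may be negative, because the argument never needs the weighted objective to be convex.

Part (ii) says that seeing entire cost functions adds nothing to this first-order information. Starting from a stationary profile with initial slope $\chi$, we split its descent direction into many shares. An observation at $x$ reveals a fraction of order $\chi(x)^2$ of the shares, so most remain unknown.

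The curvature of the cost must involve every share. We hide it by applying the same curvature along a sparse random set of decoy directions. The decoys barely affect the expected cost of any fixed decision, but enough of them recur in all observations to conceal the true direction. A small dip at the optimum, hidden in the same way, then makes the optimal value uncertain as well.

## 4. The Limits of Over-optimizing for Normality

In this section $\mathcal X=[-1,1]^p$, $x_0=0$, and $\mu$ has a density between two positive constants. The model $\mathcal H$ is the unit ball of the Hölder space $C^s$, with $s\ge2$. That is, the derivatives up to order $\lceil s\rceil-1$ are bounded by one, and those of that order are Hölder with exponent $s-\lceil s\rceil+1$ and constant one. Constants may depend on $s$, $p$ and the density bounds.

### 4.1. The Statistical Price of Conditioning

For a target gap $\varepsilon\in(0,1]$, define
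$$
\lambda_\varepsilon=\max(\lambda,\varepsilon),\qquad R_\varepsilon=\sqrt{\varepsilon/\lambda_\varepsilon},\qquad \beta_\varepsilon=\sqrt{\lambda_\varepsilon\varepsilon},\qquad \kappa_\varepsilon=L/\lambda_\varepsilon .
$$
These are the curvature, distance, slope and condition number relevant at that accuracy. With $\nu=1/2-1/s$ and $\infty^0=1$, set
$$
\Lambda_\varepsilon=\min\big\{\kappa_\varepsilon^{1/s},\ \kappa_\varepsilon^{\nu},\ \beta_\varepsilon^{-\nu}\big\},\qquad
N(\varepsilon)=\beta_\varepsilon^{-2}\,\varepsilon^{-p/s}\,\Lambda_\varepsilon^{p}.
$$

**Theorem 2.** *We have $\omega\asymp n^{-s/(2s+p)}+\Gamma^{-1/2}$. Moreover, uniformly in $\lambda$, $L$ and $\varepsilon$:*

*(i) If $n\ge N(\varepsilon)$ and $\Gamma\ge\beta_\varepsilon^{-2}$, then $\Delta\le C\varepsilon$.*

*(ii) If $n\le N(\varepsilon)$ or $\Gamma\le\beta_\varepsilon^{-2}$, then $\Delta\ge\varepsilon/C$.*

The first term of $\omega$ is the regression rate of Stone (1980). Solving $N(\varepsilon)=n$ and $\beta_\varepsilon^{-2}=\Gamma$ gives Table 1.

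**Table 1.** Order of $\Delta$ for fixed $\lambda$ and $L$. The minimax interval length is of order $\omega+\Delta$.

| | $L=\infty$ | $L<\infty$ |
|---|---|---|
| $\lambda=0$ | $n^{-2/(p+4)}+\Gamma^{-1/2}$ | $n^{-\max\{2/(p+4),\ s/(2s+2p)\}}+\Gamma^{-1/2}$ |
| $\lambda>0$ | $n^{-4s/(4s+(s+2)p)}+\Gamma^{-1}$ | $n^{-s/(s+p)}+\Gamma^{-1}$ |

For fixed $\lambda>0$, the two entries of the last row are joined by
$$
\Delta\asymp\min\Big\{\Big(\frac{\kappa^{\,p\min(1/s,\,1/2-1/s)}}{n}\Big)^{s/(s+p)},\ n^{-4s/(4s+(s+2)p)}\Big\}+\frac1\Gamma,\qquad \kappa=\frac L\lambda. \tag{1}
$$
The exponent of $\kappa$ inside the parentheses peaks at $p/4$ when $s=4$. It vanishes at $s=2$, so the effect is invisible under second-order assumptions.

In every case the budget adds a term of order $\Gamma^{-1/2}$ to the interval length. The shortest length $\ell_n$ that the data allow is therefore reached with $\Gamma\asymp\ell_n^{-2}$ evaluations, and not with fewer.

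### 4.2. A Threshold for Normal Inference

Suppose $z^*$ were known. An undersmoothed higher-order kernel with bandwidth $n^{-\delta}$ would then give a normal limit at the scale
$$
\varsigma_n=n^{-(1-\delta p)/2},\qquad \frac1{2s+p}<\delta<\frac1p .
$$
The next theorem identifies which of these scales remain available when $z^*$ is unknown. Call a sequence of admissible problems, of any dimensions, *nondegenerate* if $\operatorname{Var}(F(z^*;Y)\mid X=x)$ is uniformly bounded away from zero on a fixed neighborhood of $x_0$.

**Theorem 3.** *Fix $\lambda>0$ and $\delta$ as above. Let $\Gamma\ge n$, let $L=L_n$ be arbitrary, and let $\Delta_n$ be the corresponding modulus.*

*(i) If $\Delta_n/\varsigma_n\to0$, a first-order procedure returns $\hat f$ and a standard error $\hat\varsigma=O_{\mathbb P}(\varsigma_n)$ such that $(\hat f-f^*(x_0))/\hat\varsigma\Rightarrow N(0,1)$ along every nondegenerate sequence.*

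*(ii) If $\Delta_n/\varsigma_n\to\infty$, then for every estimator there is a nondegenerate sequence, with $d_z$ polynomial in $n$, along which $(\hat f-f^*(x_0))/\varsigma_n$ is not stochastically bounded.*

*For $L=\infty$, case (i) holds for every $\delta$ in the stated range if and only if $(s-2)(p-4)\le8$. Otherwise case (i) holds above, and case (ii) below, the threshold*
$$
\delta^*=\frac{(s+2)p-4s}{p\,[(s+2)p+4s]}.
$$

For example, take $s=4$ and $p=16$. A known decision can be evaluated to accuracy $n^{-1/6}$, and so can the optimal cost of a well-conditioned problem. Without the bound on the condition number, the best accuracy is $n^{-1/7}$. No amount of over-optimizing recovers the difference.

## 5. Extensions

Theorem 1 also gives structural conclusions for models with no explicit rate. For general convex costs and rich models, the best error bound of nonnegative weights, the kind used in wSAA, is the minimax rate.

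**Corollary 1.** *Let $\lambda=0$ and $L=\infty$. Suppose $\mathcal X$ is a compact metric space and $\mathcal H$ spans a dense subspace of $C(\mathcal X)$. Then, for every $\mu$ and $x_0$,*
$$
\Delta\asymp\omega+\Delta\asymp\omega_+:=\inf_{w\ge0}\Big\{\sup_{g\in\mathcal H}|g(x_0)-\langle w,g\rangle|+\sigma(w)\Big\}.
$$

## 6. Conclusions

The uncertainty about an optimal conditional cost has two parts: the error of evaluating a known decision, and the gap that can hide behind an unrejected first-order condition. Computation reduces the second part only to a floor set by the data, the model and the conditioning of the cost.

Three limitations suggest further work. Our lower bounds are worst cases over the decision dimension. They do not conflict with limit theorems for a fixed problem, and the exact dependence on a moderate $d_z$ remains open. Our optimal weights use $\mu$, $\mathcal H$, $\lambda$ and $L$, and their computation is not charged to the budget. Finally, we treat a given context rather than performance averaged over contexts.

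# Supplemental Material

## EC.1. Two Technical Lemmas

We use $\lambda_\varepsilon=\max(\lambda,\varepsilon)$ and $R_\varepsilon=\sqrt{\varepsilon/\lambda_\varepsilon}$ for general models too.

**Lemma 1.** *The function $D(R)$ is nondecreasing, $D(R)/R$ is nonincreasing, and $1/(2\min(n,\Gamma))\le\Delta\le1$. If $\varepsilon\in(0,1]$ and $D(R_\varepsilon)=a\varepsilon$, then*
$$
\max_{0\le\theta\le1}\big(a\theta-\theta^2/2\big)\le\Delta/\varepsilon\le\max(a,a^2/2).
$$
*In particular, $\Delta\le D(R_\Delta)\le3\Delta/2$.*

*Proof.* If $\phi$ is a stationary profile and $0\le\theta\le1$, so is $\phi(\theta t,x)$. Hence $D$ is nondecreasing. Convexity of profiles shows that $D(R)/R$ is nonincreasing. The Lipschitz bound gives $\Delta\le1$. With $b=\min(n,\Gamma)^{-1/2}$, the profile $-bt$ is stationary, and taking $R=b$ gives $\Delta\ge b^2/2$.

Write $R=\theta R_\varepsilon$. For $\theta\le1$ we have $a\theta\varepsilon\le D(R)\le a\varepsilon$ and $\lambda R^2\le\theta^2\varepsilon$. A value $\theta>1$ is possible only if $R_\varepsilon<1$. Then $\lambda_\varepsilon=\lambda$, so
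$$
D(R)-\lambda R^2/2\le(a\theta-\theta^2/2)\varepsilon\le a^2\varepsilon/2 .
$$
This proves the two-sided bound. Taking $\varepsilon=\Delta$ forces $1\le a\le3/2$. ∎

**Lemma 2.** *Let $\mathcal K\subset(-\infty,1]\times L^2(\mu)$ be convex and contain $(0,0)$. Put $v=\sup\{a:(a,\chi)\in\mathcal K,\ \chi\in\mathcal B\}$. Then some $w\in L^2(\mu)$ satisfies*
$$
a-\langle w,\chi\rangle+\sigma(w)\le v\qquad\text{for all }(a,\chi)\in\mathcal K .
$$
*In particular, $\sigma(w)\le v$.*

*Proof.* The function $\Phi(\xi)=\sup\{a:(a,\chi)\in\mathcal K,\ \chi-\xi\in\mathcal B\}$ is concave on $L^2(\mu)$. It takes values in $[0,1]$ when $\|\xi\|_2\le n^{-1/2}$. It is therefore continuous at zero and has a supergradient $w$ there. For $(a,\chi)\in\mathcal K$ and $\xi\in\mathcal B$,
$$
a\le\Phi(\chi-\xi)\le v+\langle w,\chi\rangle-\langle w,\xi\rangle .
$$
Maximize $\langle w,\xi\rangle$ over $\xi\in\mathcal B$. ∎

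## EC.2. Proof of Theorem 1(i)

Write $\bar\lambda=\lambda_\Delta$ and $\bar R=R_\Delta$.

**Step 1: The weights.** Apply Lemma 2 to the pairs
$$
\Big(\frac{\phi(0,x_0)-\phi(\bar R,x_0)}{\bar R},\ -\phi'(0,\cdot)\Big),
$$
where $\phi$ ranges over all profiles. By Lemma 1, the resulting $w$ satisfies $\sigma(w)\le v=D(\bar R)/\bar R\le\frac32\sqrt{\bar\lambda\Delta}$.

Convex functions are differentiable almost everywhere. By Fubini's theorem, for Lebesgue-almost every $z\in\mathcal Z$, the cost $F(\cdot;Y)$ is almost surely differentiable at $z$. Fix such a $z$ and put
$$
G(z)=\mathbb E[w(X)\nabla F(z;Y)],\qquad r=\|z-z^*\|,\qquad \bar r=\max(r,\bar R).
$$
The function $\phi(t,x)=f(z+t(z^*-z)/\bar r,\,x)$ is a profile. By convexity, $\phi(0,x_0)-\phi(\bar R,x_0)\ge\bar R\operatorname{gap}(z)/\bar r$. Lemma 2 therefore gives
$$
\operatorname{gap}(z)\le G(z)^\top(z-z^*)+v\bar r .
$$
If $\lambda\le\Delta$, then $v\bar r\le3\Delta$ and $\bar\lambda r^2/8\le\Delta/2$. If $\lambda>\Delta$, then $\operatorname{gap}(z)\ge\lambda r^2/2$ and
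$$
v\bar r\le v\bar R+\lambda r^2/8+2v^2/\lambda\le\lambda r^2/8+6\Delta .
$$
In both cases,
$$
G(z)^\top(z-z^*)\ge\tfrac12\operatorname{gap}(z)+\tfrac18\bar\lambda\|z-z^*\|^2-6\Delta. \tag{2}
$$

**Step 2: Meeting the budget.** Use two disjoint samples of size $n'=\lfloor n/2\rfloor$, each with budget $\Gamma'=\lfloor\Gamma/2\rfloor$. In the first, select observation $i$ with probability
$$
\pi(X_i)=\min\Big\{1,\ \frac{\Gamma'|w(X_i)|}{2n'\|w\|_1}\Big\},
$$
taken as zero if $w=0$. Set $\hat w_i=w(X_i)/\pi(X_i)$ if $i$ is selected, and $\hat w_i=0$ otherwise. Then $\hat w_i$ has conditional mean $w(X_i)$, and
$$
\mathbb E\hat w_i^2/n'\le\|w\|_2^2/n'+2\|w\|_1^2/\Gamma'\le6\sigma(w)^2. \tag{3}
$$
The number selected has mean and variance at most $\Gamma'/2$. By Chebyshev's inequality and Lemma 1, it exceeds $\Gamma'$ with probability at most $2/\Gamma'\le12\Delta$.

The second sample will be thinned in the same way. If either sample exceeds its budget, return $\hat z=0$ and $\hat f=0$. This adds at most $24\Delta$ to each expected error, so we may analyze the uncapped procedure.

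**Step 3: The decision.** Let $U_t$ be independent and uniform on $\mathcal Z$, and put $\vartheta=\Delta/n'$. Starting from $z_1=U_1$, iterate
$$
z_{t+1}=(1-\vartheta)\,\Pi_{\mathcal Z}\big(z_t-\eta_t\hat w_t\nabla F(z_t;Y_t)\big)+\vartheta U_{t+1},\qquad \eta_t=\frac8{\bar\lambda(t+1)},
$$
where $\Pi_{\mathcal Z}$ is the projection onto $\mathcal Z$. Only selected observations require a call. Each $z_t$ has a density, so (2) applies to it almost surely. With $d_t=\mathbb E\|z_t-z^*\|^2$, we obtain
$$
d_{t+1}\le\frac{t-1}{t+1}d_t-\eta_t\mathbb E\operatorname{gap}(z_t)+12\eta_t\Delta+\eta_t^2\mathbb E\hat w_t^2+4\vartheta .
$$
Multiplying by $t/\eta_t$ gives, for $t\le n'$,
$$
t\,\mathbb E\operatorname{gap}(z_t)\le\tfrac{\bar\lambda}8\big[t(t-1)d_t-t(t+1)d_{t+1}\big]+13t\Delta+8\,\mathbb E\hat w_t^2/\bar\lambda .
$$
Let $\hat z$ be the average of $z_1,\dots,z_{n'}$ with weights proportional to $t$, as in Lacoste-Julien, Schmidt and Bach (2012). The brackets telescope. By convexity and (3),
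$$
\mathbb E\operatorname{gap}(\hat z)\le13\Delta+96\,\sigma(w)^2/\bar\lambda\le C\Delta .
$$

**Step 4: The value.** Apply Lemma 2 to $\{(g(x_0),g):g\in\mathcal H\}$. By symmetry, it gives $w^0$ with $\sigma(w^0)\le\omega$ and $|g(x_0)-\langle w^0,g\rangle|\le\omega$ for all $g\in\mathcal H$. Thin the second sample using $w^0$, and let $\hat f$ be the average of its $n'$ terms $\hat w^0_iF(\hat z;Y_i)$.

Given $\hat z$, this estimates $f(\hat z,x_0)$ with bias at most $\omega$ and standard deviation at most $\sqrt6\,\omega$. Adding $\mathbb E\operatorname{gap}(\hat z)$ proves the second bound. Coverage follows from Markov's inequality. ∎

## EC.3. Proof of Theorem 1(ii)

We use two facts. First, $\chi^2\le2/\Gamma+2(|\chi|-\Gamma^{-1/2})_+^2$, so
$$
\mathbb E\max_{|I|\le\Gamma}\sum_{i\in I}\chi(X_i)^2\le4\qquad\text{for every }\chi\in\mathcal B. \tag{4}
$$

Second, suppose two mixtures of admissible problems have optimal values in two sets at distance $b$, and the procedure's outputs under them are within $0.05$ in total variation. Then an estimator errs by at least $b/2$ with probability at least $0.475$ under one of the mixtures. Under the first mixture, an interval with coverage $3/4$ meets both sets with probability at least $0.45$.

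For (b) and (c), it therefore suffices to construct one such pair with $b\ge\omega/C$ and another with $b\ge\Delta/C$.

### EC.3.1. The Evaluation Term

Take $g\in\mathcal H\cap\mathcal B$ with $g(x_0)\ge\omega/2$. Let $d_z=1$, $Y\in\{-1,1\}$ and $F(z;y)=y/2+\lambda z^2/2$. Compare $\mathbb E[Y\mid X=x]=g(x)/40$ with $\mathbb E[Y\mid X=x]=0$. Both problems are admissible, and their optimal values differ by $g(x_0)/80$.

Reading $Y_i$ contributes at most $g(X_i)^2/1600$ to the Kullback–Leibler divergence. By the chain rule and (4), the total is at most $1/400$. Pinsker's inequality bounds the total variation by $0.05$.

### EC.3.2. Preparing a Profile

Let $\theta_0$ be a sufficiently small universal constant. The constants $C$ in bounds of the form $C\theta_0$ do not depend on it. With $\bar\lambda=\lambda_\Delta$ and $\bar R=R_\Delta$, put
$$
R=\theta_0\bar R,\qquad \lambda'=2\max(\lambda,\Delta/100),\qquad \gamma=\lambda'R^2/64 .
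$$
Then $\bar\lambda/50\le\lambda'\le\min(2\bar\lambda,1/50)$ and $\gamma\ge\theta_0^2\Delta/3200$.

**Lemma 3.** *There are $\eta>0$ and $\phi:\mathbb R\times\mathcal X\to\mathbb R$ such that, with $\chi=\phi'(0,\cdot)$:*

1. *Each $\phi(\cdot,x)$ vanishes at zero and is convex, continuously differentiable, $C\theta_0$-Lipschitz and $C\theta_0L$-smooth.*
2. *$\phi(t,\cdot)\in C\theta_0(1+|t|)\mathcal H$ for all $t$.*
3. *$|\chi|\le4\theta_0$, $\chi\in8\theta_0\mathcal B$ and $\eta\chi\in\mathcal H$.*
4. *$\phi'(R,x_0)=-\lambda'R$.*

*If $L<\infty$, one may take $\eta=\min\{\theta_0\Delta/4,\ 1/(L\sqrt n)\}$.*

*Proof.* We suppress $x$ where possible. By Lemma 1, $D(R)\ge\theta_0\Delta$. Choose a stationary profile $\phi_0$ with $\phi_0(0,x_0)-\phi_0(R,x_0)\ge3\theta_0\Delta/4$.

*Averaging.* For $|t|\le1/2$ and $\eta\le\theta_0\Delta/4$, set
$$
\phi_1(t)=\frac1\eta\int_0^\eta[\phi_0(t+a)-\phi_0(a)]\,da .
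$$
This function is convex, $1$-Lipschitz and $\min(L,2/\eta)$-smooth. It lies in $2\mathcal H$, since $\mathcal H$ is convex and uniformly closed. Also $\phi_1(R,x_0)\le-\theta_0\Delta/2$.

Its initial slope is $[\phi_0(\eta)-\phi_0(0)]/\eta\in(2/\eta)\mathcal H$, which converges boundedly to $\phi_0'(0)$ as $\eta\to0$. For small $\eta$ the two slopes are within $n^{-1/2}$ in $L^2(\mu)$, so $\phi_1'(0)\in2\mathcal B$. For finite $L$, the stated $\eta$ is small enough.

*Turning the secant into a slope.* Define $\phi_2$ by $\phi_2(0)=0$ and
$$
\phi_2'(t)=\frac1R\int_0^R\phi_1'\big(\min(t,a)+(t-R)_+\big)\,da .
$$
The argument of $\phi_1'$ is nondecreasing and $1$-Lipschitz in $t$. Hence convexity and the Lipschitz and smoothness bounds are preserved. Moreover, $\phi_2'(0)=\phi_1'(0)$ and $\phi_2'(R)=\phi_1(R)/R$. Integration gives
$$
\phi_2(t)=\begin{cases}\phi_1(t),&t\le0,\\[2pt] (1-t/R)\phi_1(t)+\frac2R\int_0^t\phi_1,&0\le t\le R,\\[2pt] \frac1R\int_0^R\phi_1+\frac1R\int_{t-R}^t\phi_1,&t\ge R,\end{cases}
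$$
so $\phi_2(t)\in4\mathcal H$.

*Extending to the line.* Let $\rho:\mathbb R\to[0,1]$ be smooth, equal to one on $[-1/4,1/4]$ and supported in $(-1/2,1/2)$. Let $\zeta$ satisfy $\zeta(0)=\zeta'(0)=0$ and
$$
\zeta''=\big(2\|\rho'\|_\infty+\|\rho''\|_\infty\big)\,\mathbf 1\{1/4\le|t|\le1/2\}.
$$
Then $\phi_3=\rho\phi_2+\zeta$ agrees with $\phi_2$ on $[-1/4,1/4]$. It satisfies $0\le\phi_3''\le L+C$ almost everywhere, $|\phi_3'|\le C$, and $\phi_3(t)\in C(1+|t|)\mathcal H$.

*Scaling.* Take $\phi=\theta\phi_3$ with $\theta=\lambda'R^2/|\phi_1(R,x_0)|$. Since $\lambda'R^2\le2\theta_0^2\Delta$, we have $\theta\le4\theta_0$. All four properties follow. ∎

Put $\psi(t,x)=\phi(t,x)-t\chi(x)$. This function is convex in $t$, with $\psi(0,x)=\psi'(0,x)=0$.

### EC.3.3. The Construction

Set
$$
k=800n,\qquad \tau=\min(\eta/10,\gamma/4),\qquad q=\tau^2/8,\qquad \ell=\lceil8k/\tau^2\rceil .
$$
Let $M$ be the least power of two with $M\ge q^{-24n}$. In particular, $M\ge k$.

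**The code.** Let $\mathcal C\subset\mathbb F_M^k$ consist of the evaluations, at $k$ distinct points, of all polynomials of degree less than $k/4$. Distinct codewords agree in fewer than $k/4$ positions. Any prescribed symbols in $k/8$ positions are consistent with exactly $M^{k/8}$ codewords.

**The directions.** Choose unit vectors $u_a\in\mathbb R^{d_0}$, for $a\in\mathbb F_M$, with pairwise inner products at most $1/(2\ell)$ in absolute value. Hoeffding's inequality for random sign vectors shows that $d_0=\lceil20\ell^2\log M\rceil$ suffices. By Gershgorin's theorem,
$$
\text{the Gram matrix of any }2\ell\text{ or fewer of these vectors has norm at most }2. \tag{5}
$$
Take $d_z=kd_0$. For finite $L$, the bound $\Delta\ge1/(2n)$ shows that $1/\tau$ is at most a universal multiple of $nL$. Hence $d_z\le(nL)^C$.

Write $z=(z_1,\dots,z_k)$ in blocks, and define
$$
t_{ja}(z)=\sqrt k\,u_a^\top z_j,\qquad e_c=k^{-1/2}(u_{c_1},\dots,u_{c_k})\quad(c\in\mathcal C).
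$$
The $e_c$ are unit vectors. For $c\ne c'$ we have $e_c^\top e_{c'}\le1/2$, so $\|e_c-e_{c'}\|\ge1$.

Call $a$ *active* in block $j$ at $z$ if $|t_{ja}(z)|>\tau$. For $z\in2\mathcal Z$, each block has fewer than $\ell$ active symbols, since otherwise (5) would give $\ell\tau^2<8k$.

**The laws.** The unknown parameters are $c\in\mathcal C$ and $\iota\in\{0,1\}$. Given $X=x$, draw three independent sets.

- The set $S$ is a uniform subset of $\{1,\dots,k\}$ of size $m(x)=1+\lfloor100k\chi(x)^2\rfloor\le k$.
- The set $V$ contains all pairs $(j,c_j)$, and every other pair $(j,a)$ independently with probability $q$.
- The set $W$ contains each codeword independently with probability $q$. If $\iota=1$, the codeword $c$ is added to it.

The outcome is $Y=(x,S,(c_j)_{j\in S},V,W)$.

**The cost.** With $b(z)=(1-4\|z\|^2/R^2)_+^2$, define
$$
r_j^\pm(z)=\Big(\sum_{a:(j,a)\in V}(\pm t_{ja}(z)-\tau)_+^2\Big)^{1/2},\qquad
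Q(z)=\frac{\lambda'}2\|z\|^2-\gamma\sum_{c'\in W}b(z-Re_{c'}),
$$
and
$$
F(z;Y)=\frac{\chi(x)}{m(x)}\sum_{j\in S}t_{jc_j}(z)+\frac1k\sum_{j=1}^k\big[\psi(r_j^+(z),x)+\psi(-r_j^-(z),x)\big]+Q(z). \tag{6}
$$
This is one fixed function of $(z,Y)$. It does not otherwise depend on $(c,\iota)$.

### EC.3.4. Admissibility and Optimal Values

**Verifying Assumption 1.** The first term of (6) is linear, with gradient norm $|\chi(x)|\sqrt{k/m(x)}\le1/10$.

The bumps in $Q$ are positive on disjoint balls that stay away from the origin. The gradient of $b$ is Lipschitz, and its Hessian has eigenvalues in $[-16/R^2,32/R^2]$ almost everywhere. Hence $Q$ is $\lambda'/2$-strongly convex and $2\lambda'$-smooth. Since $Q(0)=0$ and $\nabla Q(0)=0$, it is $0.08$-Lipschitz on $2\mathcal Z$.

For the terms involving $r_j^+$, write
$$
T(z)=\big((t_{ja}(z)-\tau)_+\big)_{(j,a)\in V},\qquad \Psi(\xi)=\frac1k\sum_j\psi(\|\xi_j\|,x),
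$$
where $\xi_j$ collects the coordinates in block $j$. The coordinates of $T$ are convex and nonnegative. On the nonnegative orthant, $\Psi$ is convex and nondecreasing in each coordinate. Hence $\Psi\circ T$ is convex.

Block $j$ of $\nabla\Psi$ is $k^{-1}\psi'(\|\xi_j\|,x)\,\xi_j/\|\xi_j\|$, so $\|\nabla\Psi\|\le C\theta_0/\sqrt k$. Both $\psi''(r,x)$ and $\psi'(r,x)/r$ lie in $[0,C\theta_0L]$, so $\nabla\Psi$ is $C\theta_0L/k$-Lipschitz. A partial derivative of $\Psi$ vanishes wherever its coordinate does. Consequently $\Psi\circ T$ is differentiable, and block $j$ of its gradient is
$$
\sqrt k\sum_{a\text{ active},\ (j,a)\in V}\partial_{ja}\Psi(T(z))\,u_a .
$$
At most $2\ell$ symbols per block are active at one of two points $z,z'$. By (5), $\|T(z)-T(z')\|\le\sqrt{2k}\,\|z-z'\|$. Applying (5) to the displayed gradient shows that $\Psi\circ T$ is $C\theta_0$-Lipschitz and $C\theta_0L$-smooth. The terms involving $r_j^-$ are handled in the same way.

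For small $\theta_0$, therefore, $F$ is $\lambda$-strongly convex, $L$-smooth and $1/4$-Lipschitz. Since $F(0;Y)=0$, we also have $|F|\le1/2$.

**Verifying Assumption 2.** Write $t_j=t_{jc_j}(z)$. By (5), the decoys contribute at most $2qk\|z_j\|^2$ to $\mathbb E(r_j^\pm)^2$. Hence
$$
\frac1k\sum_j\mathbb E\big|r_j^\pm-(\pm t_j)_+\big|\le\tau+\sqrt{2q}\,\|z\|\le2\tau. \tag{7}
$$
Taking expectations in (6) gives the exact identity
$$
f(z,x)=\frac1k\sum_j\mathbb E\big[\phi(r_j^+,x)+\phi(-r_j^-,x)\big]+\chi(x)\,\frac1k\sum_j\mathbb E\big[t_j-r_j^++r_j^-\big]+\mathbb EQ(z). \tag{8}
$$
These expectations are finite averages whose probabilities do not depend on $x$.

Since $k^{-1}\sum_j|t_j|\le2$, Lemma 3 and (7) place the first term in $C\theta_0\mathcal H$. The coefficient of $\chi$ is at most $4\tau$ in absolute value, so the second term lies in $0.4\,\mathcal H$. The third term is a constant of size at most $0.16$. Thus $f(z,\cdot)\in\mathcal H$.

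**Optimal values.** Define
$$
f_c(z)=\frac1k\sum_j\phi(t_j,x_0)+\frac{\lambda'}2\|z\|^2,\qquad f_0=\phi(R,x_0)+\frac{\lambda'}2R^2 .
$$
By (7) and (8),
$$
\big|f(z,x_0)-f_c(z)+\iota\gamma\,b(z-Re_c)\big|\le C\theta_0\tau+q\gamma\le\tau .
$$
Property 4 of Lemma 3 gives $\phi(t,x_0)\ge\phi(R,x_0)-\lambda'R(t-R)$. Since $k^{-1}\sum_jt_j=e_c^\top z$,
$$
f_c(z)\ge f_0+\frac{\lambda'}2\|z-Re_c\|^2,
$$
with equality at $z=Re_c\in\mathcal Z$. It follows that $|f^*(x_0)-f_0+\iota\gamma|\le\gamma/4$. The optimal values for $\iota=0$ and $\iota=1$ therefore lie in sets at distance at least $\gamma/2$. Furthermore, when $\iota=0$,
$$
\|z-Re_c\|\ge R/2\quad\Longrightarrow\quad\operatorname{gap}(z)\ge8\gamma-2\tau\ge7\gamma. \tag{9}
$$

### EC.3.5. Completing the Proof

Draw $c$ uniformly from $\mathcal C$, and draw an independent uniform ordering $J_1,\dots,J_k$ of the positions. Let $\mathcal E$ consist of the first $k/8$ pairs $(J_i,c_{J_i})$ and all the sets $V_1,\dots,V_n,W_1,\dots,W_n$.

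**Simulating the procedure from $\mathcal E$.** Draw the covariates. When outcome $i$ is first read, draw a uniform set of $m(X_i)$ positions. Keep those that have appeared in earlier outcomes, and replace the others by the next unused entries of the ordering.

The unused entries are uniformly ordered given the past, so the resulting $S_i$ has the correct law. The simulation needs information beyond $\mathcal E$ only if $\max_{|I|\le\Gamma}\sum_{i\in I}m(X_i)>k/8$. By (4) and Markov's inequality, this has probability at most $8n/k+C\theta_0^2\le0.02$.

**The codeword remains unknown.** Let $\mathcal L$ be the set of codewords $c'$ that match the revealed symbols and satisfy $(j,c'_j)\in V_i$ for all $i$ and $j$. Consider the reference law that includes every pair in each $V_i$ independently with probability $q$. For a codeword $c'$ matching the revealed symbols, the likelihood of $V_1,\dots,V_n$ relative to this law is $q^{-nk}\mathbf 1\{c'\in\mathcal L\}$.

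Given the revealed symbols and the $V_i$, the codeword is therefore uniform on $\mathcal L$. The marginal likelihood of the $V_i$ is $q^{-nk}|\mathcal L|M^{-k/8}$, so
$$
\mathbb E\big[1/|\mathcal L|\big]\le q^{-nk}M^{-k/8}\le q^{2nk}. \tag{10}
$$

Under $\iota=0$, the $W_i$ carry no information about $c$. Hence the procedure can identify $c$ with probability at most $0.02+q^{2nk}\le0.03$. The open balls of radius $R/2$ around the points $Re_c$ are disjoint, so (9) gives $\mathbb E\operatorname{gap}(\hat z)\ge6\gamma$. This proves (a).

**The dip remains undetected.** The likelihood ratio of $\mathcal E$ under $\iota=1$ against $\iota=0$ is
$$
\frac{|\mathcal L\cap W_1\cap\dots\cap W_n|}{q^n|\mathcal L|}.
$$
Under $\iota=0$ and given $\mathcal L$, the numerator is binomial with parameters $|\mathcal L|$ and $q^n$. The ratio thus has mean one and, by (10), variance at most $q^{-n}q^{2nk}\le q$.

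The two laws of $\mathcal E$ are therefore within $\sqrt q/2\le0.01$ in total variation. Allowing for failure of the simulation under each hypothesis, the outputs are within $0.05$. This is the required pair of mixtures, with separation $\gamma/2\ge\theta_0^2\Delta/6400$. ∎

## EC.4. Proof of Theorem 2

For a bounded kernel $K$ supported in the unit ball and $h\le1$, let $K_h(x)=h^{-p}K(x/h)$. Applying $\sigma$ to $K_h$ divided by the density gives
$$
\Big|\int K_h\chi\,dx\Big|\le C\big[(nh^p)^{-1/2}+\Gamma^{-1/2}\big]\qquad(\chi\in\mathcal B). \tag{11}
$$
A kernel of order $s$ has integral one and annihilates monomials of degrees $1,\dots,\lceil s\rceil-1$. It satisfies $|\int K_hg\,dx-g(0)|\le Ch^s\|g\|_{C^s}$. Taking $h=n^{-1/(2s+p)}$ gives the upper bound on $\omega$. A smooth bump of width $h$ and height $h^s/C$, and the constant $\Gamma^{-1/2}$, give the lower bound.

Now fix $\varepsilon$, drop it from the subscripts of $R,\beta,\kappa,\Lambda$, and set $h=\varepsilon^{1/s}/\Lambda\le1$. Note that $\beta R=\varepsilon$ and $\beta\kappa=LR$. By Lemma 1, it suffices to show $D(R)\le C\varepsilon$ in part (i) and $D(R)\ge\varepsilon/C$ in part (ii).

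**Part (i).** Let $\phi$ be a stationary profile. Put $\chi=\phi'(0,\cdot)$ and $g_t=[\phi(t,\cdot)-\phi(0,\cdot)]/t$ for $0<t\le1$. Then $g_t$ is nondecreasing in $t$, and
$$
\|g_t\|_\infty\le1,\qquad\|g_t\|_{C^s}\le2/t,\qquad0\le g_t-\chi\le Lt .
$$
By hypothesis, the right side of (11) is at most $C\beta$. We must show that $-g_R(0)\le C\beta$.

*Case (a): $\Lambda=\kappa^{1/s}$.* Take $t=\beta/L\le R$, so that $h^s/t=\beta$. A kernel of order $s$ gives
$$
-g_R(0)\le-g_t(0)\le C(\beta+Lt+h^s/t)\le C\beta .
$$

*Case (b): $\Lambda=\min(\kappa,1/\beta)^\nu<\kappa^{1/s}$.* Use a nonnegative symmetric kernel with integral one. Since $g_R\ge\chi$,
$$
-g_R(0)\le C\beta+Ch^2\|g_R\|_{C^2}.
$$
It remains to prove
$$
\|g_R\|_{C^2}\le C\beta/h^2=CR^{-2/s}\min(LR,1)^{1-2/s}. \tag{12}
$$
We use the standard interpolation inequality $\|g\|_{C^2}\le C\|g\|_\infty^{1-2/s}\|g\|_{C^s}^{2/s}$ on the cube. If $LR\ge1$, it gives (12) at once.

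If $LR<1$, then $\kappa^\nu<\kappa^{1/s}$, so $s<4$. Choose $J\ge0$ with $1/(2L)<2^JR\le1/L$, and write
$$
g_R=\sum_{j=0}^{J-1}(g_{2^jR}-g_{2^{j+1}R})+g_{2^JR}.
$$
The term at scale $t=2^jR$, including the last term, has supremum norm at most $2Lt$ and $C^s$ norm at most $3/t$. Its $C^2$ norm is therefore at most $CL^{1-2/s}t^{1-4/s}$. Since $s<4$, these bounds form a decreasing geometric series. Its sum gives (12).

**Part (ii).** We may assume $L<\infty$, since $\Lambda$ is constant for large $L$ and $D$ is nondecreasing in $L$. Put $A=\beta/h^2$. Let $\bar r=h\Lambda^{1/(2\nu)}$ if $s>2$, and $\bar r=h$ if $s=2$. The definition of $\Lambda$ gives
$$
RA\bar r^{\,2-s}=1,\qquad A\bar r^{\,2}\le\min(1,LR),\qquad A^2h^{4-s}\le L. \tag{13}
$$
The first two relations imply $\bar r\le1$ and $A^2\bar r^{\,4-s}\le L$.

Let $\rho$ be smooth and nonincreasing, equal to one on $[0,1]$ and zero on $[2,\infty)$. For $h\le r\le\bar r$, define
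$$
\chi_r(x)=A(\|x\|^2-h^2)\,\rho(\|x\|/r),\qquad T_r=Ar^2/L .
$$
Differentiation and scaling give
$$
\chi_r(0)=-\beta,\qquad|\chi_r|\le4Ar^2,\qquad0\le\partial_r\chi_r\le CAr,\qquad\|\chi_r\|_{C^s}\le CAr^{2-s}.
$$
The sign of $\partial_r\chi_r$ holds because the cutoff varies only where $\|x\|\ge r\ge h$.

Define $\phi$ by $\phi(0,\cdot)=0$ and the following continuous path of slopes.

1. The slope is the constant $-4Ah^2$ until time $-T_h$. It then moves linearly to $\chi_h$, arriving at time zero.
2. It equals $\chi_r$ at time $T_r-T_h$, as $r$ increases from $h$ to $\bar r$.
3. It stays at $\chi_{\bar r}$ for a duration $R$.
4. It moves linearly to the constant $4A\bar r^{\,2}$ over a duration $T_{\bar r}$, and remains there.

Then $|\phi'|\le4$ and $0\le\phi''\le CL$. Also $\phi'(t,0)=-\beta$ for $0\le t\le R$.

For $|t|\le1$, we bound $\|\phi(t,\cdot)\|_{C^s}$ by integrating the slope. The constant functions contribute at most $4$. The two linear transitions contribute at most $CA^2r^{4-s}/L\le C$, with $r\in\{h,\bar r\}$. The third stage contributes at most $CRA\bar r^{\,2-s}=C$. The second stage contributes at most
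$$
\frac{CA^2}{L}\int_h^{\bar r}r^{3-s}\,dr,
$$
which is bounded when $s\ne4$ by (13) and its consequences.

When $s=4$, the fourth derivatives of $\chi_r$ at $x$ vanish unless $\|x\|/2\le r\le\|x\|$. Their integral is therefore at most $CA^2(\log2)/L\le C$. Lower derivatives contribute at most $CA^2/L\le C$.

Finally, $\|\chi_h\|_2\le C\beta h^{p/2}$ and $\|\chi_h\|_\infty\le4\beta$. Either hypothesis of part (ii) thus gives $\chi_h\in C\mathcal B$. Hence $\phi/C$ is a stationary profile, and $D(R)\ge\beta R/C=\varepsilon/C$. ∎

## EC.5. Proof of Theorem 3

**Part (i).** Compute $\hat z$ from the first half of the data as in Section EC.2. Then $\operatorname{gap}(\hat z)=o_{\mathbb P}(\varsigma_n)$, and strong convexity gives $\|\hat z-z^*\|\to0$ in probability.

Let $h=n^{-\delta}$, let $K$ have order $s$, and let $w$ be $K_h$ divided by the density. On the second half of the data, let $\hat f$ and $\hat\varsigma$ be the sample mean and standard error of $\xi_i=w(X_i)F(\hat z;Y_i)$. This is within the budget because $\Gamma\ge n$.

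Given $\hat z$, the $\xi_i$ are independent, identically distributed and bounded by $Ch^{-p}$. By nondegeneracy and the Lipschitz bound, their conditional variance is of exact order $h^{-p}$ with probability tending to one.

On that event, the Berry–Esseen error of their standardized mean is $O((nh^p)^{-1/2})$. Their sample variance has relative mean squared error $O((nh^p)^{-1})$. Both tend to zero. The conditional mean differs from $f^*(x_0)$ by at most $Ch^s+\operatorname{gap}(\hat z)=o_{\mathbb P}(\varsigma_n)$. Slutsky's theorem completes the proof.

**Part (ii).** By (1), replacing $L_n$ with $\min(L_n,n^s)$ changes $\Delta_n$ by at most a constant factor. The problems of Section EC.3.3 then have polynomial dimension, and they force an error of at least $\Delta_n/C$ with probability at least $0.4$.

Add to their costs an independent symmetric $\pm1/4$ variable, recorded in $Y$. Since $|F|\le1/2$, this preserves admissibility. It leaves the optimal values and the information about $(c,\iota)$ unchanged, and it makes the sequence nondegenerate.

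**The threshold.** For $L=\infty$, we have $\Delta_n\asymp n^{-4s/(4s+(s+2)p)}$. Therefore $\Delta_n/\varsigma_n$ tends to zero if $\delta>\delta^*$ and to infinity if $\delta<\delta^*$. The condition $\delta^*\le1/(2s+p)$ is equivalent to
$$
\frac{4s}{4s+(s+2)p}\ge\frac{s}{2s+p},
$$
which rearranges to $(s-2)(p-4)\le8$. ∎

## EC.6. Proof of Corollary 1

Here $\Delta=D(1)$. Fix $w\ge0$, and let $B(w)$ denote the supremum in the definition of $\omega_+$. For a stationary profile, $g=\phi(0,\cdot)-\phi(1,\cdot)$ lies in $2\mathcal H$ and satisfies $g\le-\phi'(0,\cdot)$. Hence $g(x_0)\le2B(w)+\sigma(w)$, so $\Delta\le2\omega_+$. Similarly, $\omega\le\omega_+$.

Conversely, apply Lemma 2 to $\{(g(x_0),\chi):g\in\mathcal H,\ \chi\in L^2(\mu),\ \chi\ge g\ \mu\text{-a.e.}\}$. Since $\chi$ can be increased freely, the resulting $w$ is nonnegative. Taking $\chi=g$ and using symmetry gives
$$
\omega_+\le\sup\{g(x_0):g\in\mathcal H,\ g_+\in\mathcal B\}.
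$$
For such a $g$, density provides $\chi$ in the span of $\mathcal H$ with $g_+\le\chi\le g_++n^{-1/2}$. Then $\chi\in2\mathcal B$ and $\chi\le2$. Choose $\tau\in(0,1)$ with $\tau\chi\in\mathcal H$.

Let $\phi(0,\cdot)=0$, and give $\phi$ the slopes $-2$, $-\chi$ and $-g$ on $(-1,0)$, $(0,\tau)$ and $(\tau,1)$, respectively. Then $\phi/2$ is a stationary profile, and $-\phi(1,x_0)\ge g(x_0)$. Hence $\Delta\ge\omega_+/2$. ∎
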